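# Volatility Feedback Gives Root-$T$ Estimation of the Innovation Distribution from Slowly Converging Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling methods for probabilistic forecasting draw future shocks from normalized residuals, so they need a good estimate of the innovation distribution $P$. Wang, Zhang and Wang (2026) proved that the residual distribution is uniformly consistent, without a rate, in a heteroskedastic vector autoregression with black-box mean and volatility models. We find the optimal rate when the squared volatility is linear in the latest squared shock and depends arbitrarily on earlier shocks. Suppose the black boxes have error $\delta$, and $P$ has $k+1$ derivatives and satisfies a generic rank condition. An explicit correction of the residual distribution then has uniform error $O_p(T^{-1/2}+\delta^{k+1})$. This rate is minimax optimal for polynomially small $\delta$. Without the volatility feedback, no estimator can beat $\delta^2$. In particular, for sufficiently smooth generic $P$, root-$T$ estimation is possible with a Hölder mean function of any positive exponent, in any dimension and with any number of lags.

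## 1 Introduction

Risk measures and prediction intervals depend on the shape of the innovation distribution of a time series. A common way to learn this shape is to subtract a fitted mean, divide by a fitted volatility, and take the empirical distribution of what remains. ProbRes [1] does this with arbitrary forecasting architectures. Its main result, Theorem 4.1 of [1], states that the residual distribution function $\widehat P$ converges uniformly to the innovation distribution function $P$ when both fitted models are uniformly consistent.

The speed of this convergence matters, because models with long context windows may be learned slowly. Suppose the error of the mean model takes the values $\pm\delta$ in an irregular pattern. The residuals then look like innovations plus independent noise, which distorts their distribution at order $\delta^2$. Centering and rescaling do not repair the distortion in general. For a homoskedastic series no method does, so root-$T$ estimation of $P$ requires $\delta=O(T^{-1/4})$.

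We show that conditional heteroskedasticity removes this barrier. Tomorrow's volatility responds to today's true shock, so it provides a second measurement of that shock. Comparing it with the fitted residual reveals the moments of the fitting errors, even though the errors themselves cannot be learned. We estimate these moments up to order $k$ and remove their effect from $\widehat P$.

**Table 1.** Uniform error in estimating $P$ when the fitted models have error $\delta\to0$.

| Result | Error | Accuracy needed for root-$T$ |
|---|---|---|
| Theorem 4.1 of [1] | $o_p(1)$ | no rate given |
| Any estimator, without feedback (Theorem 4.3) | at least of order $\delta^2$ | $T^{-1/4}$ |
| Our estimator, with feedback (Theorem 4.1) | $T^{-1/2}+\delta^{k+1}$ | $T^{-1/(2k+2)}$ |

Our contributions are as follows.

- **Bias removal to any order.** We obtain the rate $T^{-1/2}+\delta^{k+1}$ for the joint distribution of multivariate innovations. The fits need to be accurate only on a bounded set, and their errors may be arbitrarily rough. No stationarity or mixing is assumed.
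- **Optimality.** The rate cannot be improved. The $\delta^2$ barrier returns if the feedback coefficient vanishes, or if it fluctuates with the older history at relative size $\delta$.
- **Consistency in the general model.** The fast rate needs the feedback structure and a rank condition on $P$. The rank condition is open and dense, but it excludes exact Gaussian and Student laws. Without these conditions, both $\widehat P$ and our estimator remain consistent, under weaker assumptions than those of [1].

## 2 Related work and motivations

**Residual distribution functions.** Wu [2] proves uniform consistency for the residuals of ReLU networks in a homoskedastic autoregression. Root-$T$ expansions are known for parametric heteroskedastic series [3], nonparametric regression [4, 5] and nonparametric autoregression [6, 7]. The nonparametric results use smoothers that converge faster than $T^{-1/4}$. The closest multivariate work is by Neumeyer, Omelka and Hudecová [8]. Their result on the innovation copula requires the mean and volatility to have more than $3D/2$ derivatives, where $D$ is the number of covariates. Corollary 4.4 allows any positive Hölder exponent. In exchange, it uses the feedback structure and stronger conditions on $P$.

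**Higher-order bias correction.** The closest method is that of Evdokimov and Zeleneev [9]. Building on small-error expansions [10], they treat the first $k$ moments of a measurement error as parameters in a moment-condition model for independent data. They identify these parameters through, for example, instruments or repeated measurements, and reach the same threshold $T^{-1/(2k+2)}$. We borrow this reduction to finitely many moments. Our extrapolation from deliberately perturbed residuals resembles SIMEX [11].

Our test functions follow the principle of projected scores and higher-order orthogonality [12, 13, 14]. Jin, Mackey and Syrgkanis [15] show that non-Gaussian noise permits black-box robustness of any order for treatment effects. They also estimate the $j$th noise cumulant with bias $\delta^j$, which leaves a bias of $\delta^2$ for the variance. Our lower bounds use the black-box formulation of [16] and the familiar device of hiding noise in a rough mean function, as in [17].

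**Motivation for using volatility feedback.** Identification from a second measurement [18] and identification through heteroskedasticity [19] are classical ideas. Here the second measurement is a latent volatility. It is visible only through the next residual, whose own fitting errors may depend arbitrarily on the shock being measured. Our main task is to extract this measurement without knowing $P$.

## 3 Feedback-corrected resampling

Products, quotients and squares of vectors are coordinatewise, while $\Lambda z$ is a matrix product. For a multi-index $\nu\in\mathbb N_0^d$ we write $y^\nu=\prod_i y_i^{\nu_i}$ and $|\nu|=\sum_i\nu_i$. The coefficient of $y^\nu$ in a polynomial $Q$ is $[y^\nu]Q$. The unit vectors are $e_i$, and finite vectors carry the maximum norm.

We observe $x_1,\dots,x_T\in\mathbb R^d$ from the model of [1]:
$$
x_t=F(x_{t-1},\dots,x_{t-q})+\zeta_t,\qquad \zeta_t=\sigma_t\eta_t,\qquad \sigma_t=G(\zeta_{t-1},\dots,\zeta_{t-s}).\tag{1}
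$$
Here $\sigma_t\in(0,\infty)^d$, and $\eta_t\sim P$ is independent of the past. By *volatility feedback* we mean
$$
\sigma_{t+1}^2=\Lambda\zeta_t^2+H_t,\tag{2}
$$
where $\Lambda$ is an unknown invertible matrix with nonnegative entries and positive diagonal. The term $H_t$ is an unknown function of the history up to time $t-1$. This covers vector ARCH models with such a first-lag matrix. Our upper bound does not use finiteness of $s$, so it covers GARCH models too.

Multiplying $\sigma_{t,i}$ by a constant and dividing $\eta_{t,i}$ by it leaves the data unchanged. Under (2), we fix this scale by setting $\Lambda_{ii}=1$.

### 3.1 Training stage

**Algorithm 1 (Residuals).**

1. Fit any mean model and any volatility model on the observations with $t\le T/2$.
2. For $t>T/2$, compute the one-step forecast error $\widehat\zeta_t$, the volatility forecast $\widehat\sigma_t>0$, and $\widehat\eta_t=\widehat\zeta_t/\widehat\sigma_t$.
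3. Retain a set $I$ of times in $(T/2,T)$, deciding whether $t\in I$ from the data before time $t$.

A typical rule retains $t$ when the recent observations lie in a fixed bounded set. Put $n=|I|$, write $\operatorname{av}$ for the average over $t\in I$, and let
$$
\widehat P(y)=\operatorname{av}\mathbf 1\{\widehat\eta_t\le y\}.
$$

Each residual is an affine distortion of its innovation. For $v=(a,b)\in\mathbb R^{2d}$, let $g_v(y)=a+(1+b)y$. Then
$$
\widehat\eta_t=g_{v_t}(\eta_t),\qquad v_t=(a_t,b_t)=\Big(\frac{\widehat\zeta_t-\zeta_t}{\widehat\sigma_t},\ \frac{\sigma_t}{\widehat\sigma_t}-1\Big).\tag{3}
$$
We define $u*v$ by $g_{u*v}=g_u\circ g_v$.

*Remark 3.1.* The log-square regression of [1] targets $G$ only up to a constant factor. Dividing its output $\widehat G_i$ by $\{\widehat G_i^2(e_i,0,\dots,0)-\widehat G_i^2(0)\}^{1/2}$ removes this factor and gives our normalization.

### 3.2 Correction and forecasting stage

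Choose an order $k\ge1$ and a number $\delta>0$, intended as an upper bound for $\|v_t\|$. The correction has three ingredients.

**Moment vectors.** Let $\mathcal M$ be the set of arrays $m=(m_{\alpha\beta})_{|\alpha|+|\beta|\le k}$ with $m_{00}=1$ and $|m_{\alpha\beta}|\le\delta^{|\alpha|+|\beta|}$. An array acts on a smooth function of $v$ through its Taylor coefficients:
$$
m[f]=\sum_{|\alpha|+|\beta|\le k}m_{\alpha\beta}\,\frac{\partial_a^\alpha\partial_b^\beta f(0)}{\alpha!\,\beta!}.
$$
The array we want to learn is
$$
\mu_{\alpha\beta}=\operatorname{av}a_t^\alpha b_t^\beta.\tag{4}
$$

**Weights.** Let $\mathcal J=\{\delta j:j\in\mathbb N_0^{2d},\ |j|\le k\}$. Given $m\in\mathcal M$, define weights $w_u=w_u(m)$ by the linear system
$$
\sum_{u\in\mathcal J}w_u\,m[f(u*\cdot)]=f(0)\quad\text{for all polynomials $f$ of degree at most }k.\tag{5}
$$
They define a corrected expectation
$$
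\mathbb E_m\psi=\sum_{u\in\mathcal J}w_u\operatorname{av}\psi(g_u(\widehat\eta_t)).\tag{6}
$$

**Kernels.** Fix a smooth function $\chi$ that is positive on $(-1,1)^d$ and zero elsewhere. Define the smooth $\ell^2$-valued map
$$
\Phi(y)=\chi(y)\big(y^\nu/\sqrt{\nu!}\big)_{\nu\in\mathbb N_0^d}.
$$
For $|\alpha|\le2k$ and a polynomial $f(b)$, let $K=K^m_{\alpha,f}=\langle h,\Phi\rangle$, where $h$ is the least-norm solution of
$$
\mathbb E_m[y^\nu\partial^\rho K(y)]=\mathbf 1\{\nu=\alpha+\rho\}\;\partial_b^\rho\frac{f(b)}{(1+b)^\alpha}\Big|_{b=0},\qquad |\rho|\le k,\ |\nu|\le3k.\tag{7}
$$
This is a finite computation, since $\langle\Phi(y),\Phi(y')\rangle=\chi(y)\chi(y')e^{y\cdot y'}$. Finally, put $f_\gamma(b)=(1+b)^{2\gamma}$.

**Algorithm 2 (Correction).** Start with $m_{00}=1$ and all other entries zero. Repeat Steps 1–5 exactly $k$ times.

1. For $|\gamma|\le k$, set $V_{t,\gamma}=K^m_{0,f_\gamma}(\widehat\eta_{t+1})\,\widehat\sigma_{t+1}^{2\gamma}$.
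2. Set $\kappa_0=1$. For $1\le|\gamma|=|\nu|\le k$, compute
$$
S_{\gamma\nu}=\operatorname{av}\widehat\sigma_t^{-2\nu}K^m_{2\nu,1}(\widehat\eta_t)V_{t,\gamma},\qquad
\widehat\Lambda_{ij}=\frac{S_{e_ie_j}}{S_{e_ie_i}},\qquad
\kappa_\gamma=\frac{S_{\gamma\gamma}}{[z^\gamma](\widehat\Lambda z)^\gamma}.
$$
3. Determine the entries $m'_{0\beta}$ from the equations $m'[f_\gamma]=m[f_\gamma]+1-\kappa_\gamma$, $|\gamma|\le k$.
4. For $\alpha\ne0$, expand $(\widehat\Lambda^{-1}z-\widehat\zeta_t^2)^\alpha$ and replace each monomial $z^\gamma$ by $V_{t,\gamma}/\kappa_\gamma$. Call the result $W_{t,\alpha}$, and set
$$
m'_{\alpha\beta}=\operatorname{av}(-2\widehat\sigma_t^2)^{-\alpha}K^m_{\alpha,b^\beta}(\widehat\eta_t)W_{t,\alpha}.
$$
5. Clip the entries of $m'$ so that it lies in $\mathcal M$, and use it as the new $m$. If an operation above is undefined, leave $m$ unchanged.

With the final $m$, return
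$$
\widetilde P(y)=\sum_{u\in\mathcal J}w_u(m)\,\widehat P(g_u^{-1}(y)).\tag{8}
$$

*Remark 3.2.* The weights may be negative. For forecasting, draw shocks from a distribution function whose uniform distance from $\widetilde P$ is within $1/T$ of the infimum. Its distance from $P$ is at most $2\|\widetilde P-P\|_\infty+1/T$.

## 4 Theoretical justification

We first explain the construction informally and then state the results.

### 4.1 Why the correction learns the error moments

Equations (2) and (3) give the identity
$$
\Lambda^{-1}\sigma_{t+1}^2-\widehat\zeta_t^2=-2\widehat\sigma_t^2a_t\,\widehat\eta_t+\big(\widehat\sigma_t^2a_t^2+\Lambda^{-1}H_t\big).\tag{9}
$$
The right side is affine in $\widehat\eta_t$, with coefficients determined at time $t-1$. Its slope is a known multiple of the mean error $a_t$. Multiplying by $K^m_{\alpha,b^\beta}(\widehat\eta_t)$ and averaging extracts the leading coefficient of its $\alpha$th power, weighted by $b_t^\beta$. This gives $\mu_{\alpha\beta}$ for $\alpha\neq0$, and $H_t$ drops out.

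The powers $\sigma_{t+1}^{2\gamma}$ are not observed, and $V_{t,\gamma}$ stands in for them. An incorrect $m$ miscalibrates $V_{t,\gamma}$ by the factor $1-(\mu-m)[f_\gamma]$. We can measure this factor, because (2) determines the leading coefficients of $\sigma_{t+1}^{2\gamma}$ as a polynomial in $\zeta_t$. Doing so recalibrates $V_{t,\gamma}$ and reveals the remaining moments $\mu_{0\beta}$. Each round multiplies the error in $m$ by a factor of order $\delta$, until it reaches the final rate.

### 4.2 Validity and optimality of the corrected distribution

The assumptions are stated in Appendix A. Assumption 1 describes the innovations and the retained times. Assumption 2 bounds the fitting errors by $\delta$ at the times used. Assumptions 3, 4 and 5 are the feedback, smoothness and rank conditions. Throughout, $d$ and $k$ are fixed and
$$
r=T^{-1/2}+\delta^{k+1}.
$$

**Theorem 4.1.**

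*(i) Suppose Assumption 1 holds with a fixed $P$, and $\operatorname{av}\mathbf 1\{\|v_t\|>\epsilon\}\to_p0$ for every $\epsilon>0$. Then $\|\widehat P-P\|_\infty\to_p0$ and $\|\widetilde P-P\|_\infty\to_p0$. In this part the models may be fitted on the whole sample.*

*(ii) Suppose Assumptions 1–5 hold. Then*
$$
\sup_{y\in\mathbb R^d}|\widetilde P(y)-P(y)|=O_p\big(T^{-1/2}+\delta^{k+1}\big).
$$
*In this part the model, including $P$, may vary with $T$, provided the constant in the assumptions does not.*

Part (i) is elementary and contains Theorem 4.1 of [1]. Indeed, uniformly consistent fits of $F$ and of a Lipschitz $G$ bounded away from zero give $\max_t\|v_t\|\to_p0$. Part (ii) is our main result. The next statement shows that its rank condition is generic.

**Proposition 4.2.** *Let $\Gamma(P)$ be the Gram matrix in Assumption 5, and let $P_0$ be the law of an invertible linear image of independent logistic variables. Then $\Gamma(P_0)$ is nonsingular for every $k$. For fixed $k$, the set of laws with nonsingular $\Gamma$ is weakly open. For every $P$, this set contains $(1-\epsilon)P+\epsilon P_0$ for all but finitely many $\epsilon\in[0,1]$.*

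These logistic laws have rapidly decreasing smooth densities, so they also satisfy Assumption 4 for every $k$.

**Theorem 4.3.** *Let $d=1$ and $\delta\le T^{-c_0}$ for some $c_0>0$. There is a constant $c'>0$ for which the following statements hold, with a fixed constant in the assumptions.*

*(i) For every sequence of estimators $P^\dagger$, there is a sequence of models and fits satisfying Assumptions 1–5 along which*
$$
\liminf_{T\to\infty}\Pr\big(\|P^\dagger-P\|_\infty\ge c'r\big)\ge1/3.
$$

*(ii) Relax Assumption 3 in either of two ways: allow $\Lambda=0$, or allow $\Lambda$ to be a function of $\zeta_{t-1}$ with values in $[(1-\delta)^2,(1+\delta)^2]$. Then (i) holds with $\delta^2$ in place of $r$, even for the smaller loss $\inf_{\lambda>0}\|P^\dagger(\lambda\,\cdot)-P\|_\infty$.*

Finally, the accuracy assumption can be met by a simple learner, so it need not be taken as given.

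**Corollary 4.4.** *Let $(x_t)$ be a stationary ergodic solution of (1)–(2), with $\Lambda$ as in Assumption 3 and $H_t=H(\zeta_{t-1},\dots,\zeta_{t-s+1})$ for a positive function $H$. Suppose $F$ and $H$ are locally Hölder with exponent $\mathfrak h\in(0,1]$. Suppose $P$ has mean zero, finite variance and a positive continuous density, and satisfies Assumptions 4 and 5 for some $k$ with*
$$
2k+2>5d(q+s)/\mathfrak h^2.
$$
*Then Algorithms 1 and 2, with histogram fits and $\delta=T^{-1/(2k+2)}$, give $\|\widetilde P-P\|_\infty=O_p(T^{-1/2})$.*

## 5 Discussion

Volatility feedback changes how accurately a forecaster must be trained before the innovation distribution can be learned. Without it, root-$T$ estimation requires accuracy $T^{-1/4}$. With it, any polynomial accuracy suffices for sufficiently smooth generic innovations.

**Limitations and future work.** Gaussian and Student densities solve first-order differential equations with polynomial coefficients, so they violate Assumption 5. For them we prove only consistency, and our constants deteriorate near them. We have not determined the optimal rate at these laws, or under a general nonlinear response of volatility to the latest shock.

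The size of the linear systems grows quickly with $d$ and $k$, and we have not studied finite-sample performance. Like Theorem 4.1 of [1], our results concern the innovation law. A conditional forecast still inherits the error of the fitted mean and volatility at the forecast origin.

## Appendix A. Proof of Theorem 4.1

**Assumptions.** The process is adapted to a filtration $(\mathcal F_t)$, the sequence $\delta=\delta_T\to0$ is deterministic, and $c\geq1$ is a constant.

1. Each $\eta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, with continuous distribution function $P$. The set $I\subset\{1,\dots,T-1\}$ satisfies $\{t\in I\}\in\mathcal F_{t-1}$ and $T/n=O_p(1)$.

2. We have $I\subset(T/2,T)$, and $\widehat\sigma_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable for $t>T/2$. For $t\in I$, we have $\|v_t\|\le\delta$ and $1/c\le\widehat\sigma_{t,i}\le c$. Moreover, $\|v_{t+1}\|\le\delta$ on the event
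$$
\Omega_t=\{t\in I,\ \|\widehat\eta_t\|\le1\}.
$$

3. Equation (2) holds, $H_t$ is $\mathcal F_{t-1}$-measurable, and $\|H_t\|\le c$ for $t\in I$. The matrix $\Lambda$ is nonrandom, with nonnegative entries and unit diagonal. The entries of $\Lambda$ and $\Lambda^{-1}$ are bounded by $c$ in absolute value.

4. We have $\mathbb E\|\eta_t\|\le c$ and $P\in C^{k+1}(\mathbb R^d)$. For all $\beta\le\alpha$ with $|\alpha|\le k+1$, $\sup_y|y^\beta\partial^\alpha P(y)|\le c$.

5. The Gram matrix $\Gamma(P)$ of the vectors
$$
\mathbb E[\eta_t^\nu\,\partial^\rho\Phi(\eta_t)]\in\ell^2,\qquad |\rho|\le k,\ |\nu|\le3k,
$$
has smallest eigenvalue at least $1/c$.

In this appendix, $C$ depends only on $c,d,k$ and $\chi$. We repeatedly use the following fact.

**(M)** A sum of at most $T$ uniformly bounded martingale differences in a Hilbert space has second moment $O(T)$. After division by $n$, it is therefore $O_p(T^{-1/2})$.

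For $m\in\mathcal M$, write $\theta=\mu-m$. Under Assumption 2 we have $\mu\in\mathcal M$, $\theta_{00}=0$ and $\|\theta\|\le2\delta$.

**Lemma A.1.** *For small $\delta$ and every $m\in\mathcal M$, system (5) has a unique solution. It satisfies $\sum_uw_u=1$ and $\sum_u|w_u|\le C$.*

*Suppose also that Assumption 2 holds. If a Hilbert-valued function $\Psi$ has derivatives up to order $k+1$ bounded by $B$ on $\{\|v\|\le1/2\}$, then*
$$
\Big\|\sum_uw_u\operatorname{av}\Psi(u*v_t)-\Psi(0)-\theta[\Psi]\Big\|\le CB\big(\delta^{k+1}+\delta\|\theta\|\big).\tag{10}
$$

*Proof.* For $u=(a',b')$ and $v=(a,b)$ we have $u*v=u+v+(b'a,b'b)$, which is affine in each argument. Hence
$$
(Rf)(j)=m\big[v\mapsto f\big(((\delta j)*v)/\delta\big)\big]
$$
defines a linear operator on polynomials of degree at most $k$.

Put $\bar v=v/\delta$. The argument of $f$ is $j+\bar v$ plus $\delta$ times a bilinear function of $(j,\bar v)$. The $m$-moments of $\bar v$ are bounded by one. Thus $R=\mathrm{Id}+N+O(\delta)$, where $N$ is bounded and strictly lowers the degree. Since $N$ is nilpotent, $R$ has a uniformly bounded inverse for small $\delta$.

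System (5) says that $\sum_jw_{\delta j}f(j)=(R^{-1}f)(0)$ for all $f$ of degree at most $k$. Interpolation by such polynomials on $\{j\in\mathbb N_0^{2d}:|j|\le k\}$ is uniquely solvable. So the weights exist, are unique and are bounded. Taking $f=1$ shows that they sum to one.

For (10), replace $\Psi$ by its Taylor polynomial $f$ of degree $k$, at a cost of $CB\delta^{k+1}$. Then
$$
\operatorname{av}f(u*v_t)=m[f(u*\cdot)]+\theta[f(u*\cdot)].
$$
The weighted sum of the first terms is $f(0)$ by (5). The coefficients of $f(u*\cdot)-f$ are $O(B\delta)$, so the weighted sum of the second terms is $\theta[f]+O(B\delta\|\theta\|)$. ∎

Assumptions 1–5 are in force in the next three lemmas. We write $X\approx Y$ if, on an event of probability tending to one,
$$
\|X-Y\|\le\Xi\,(r+\delta\|\theta\|),\qquad \Xi=O_p(1),
$$
where neither the event nor $\Xi$ depends on $m\in\mathcal M$, $t$ or $v$. Other $O_p$ bounds are uniform in the same sense. This uniformity lets us substitute a data-dependent $m$.

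**Lemma A.2.** *Let $(\alpha,f)$ be one of the finitely many pairs used in Algorithm 2. With probability tending to one, $K^m_{\alpha,f}=\langle h,\Phi\rangle$ exists for all $m\in\mathcal M$, with $\|h\|_{\ell^2}\le C$. For $|\nu|\le|\alpha|$ and $\|v\|\le\delta$,*
$$
\int K^m_{\alpha,f}(g_v(y))\,g_v(y)^\nu\,dP(y)\approx\mathbf 1\{\nu=\alpha\}\big(f(b)-\theta[f]\big).\tag{11}
$$

*Proof.* Let $\psi$ be one of the functions $y^{\nu'}\partial^\rho\Phi(y)$ with $|\rho|\le k$ and $|\nu'|\le3k$. Set $\Psi_\psi(v)=\int\psi(g_v(y))\,dP(y)$. Since $\psi$ is smooth and compactly supported, $\Psi_\psi$ has bounded derivatives on $\{\|v\|\le1/2\}$.

The conditional mean of $\psi(g_u(\widehat\eta_t))$ given $\mathcal F_{t-1}$ is $\Psi_\psi(u*v_t)$. Applying (M) for each $u\in\mathcal J$, and then Lemma A.1, gives
$$
\mathbb E_m\psi\approx\Psi_\psi(0)+\theta[\Psi_\psi].\tag{12}
$$
In particular,
$$
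\mathbb E_m\psi-\mathbb E\psi(\eta_t)=O_p(r+\|\theta\|)=o_p(1).\tag{13}
$$
By Assumption 5, with probability tending to one, the Gram matrix of the vectors $\mathbb E_m\psi$ has smallest eigenvalue at least $1/(2c)$ for all $m$. So (7) has a bounded least-norm solution.

Write $K=K^m_{\alpha,f}$. For $|\nu'|\le|\alpha|$, the degree-$k$ Taylor polynomial of $v\mapsto\mathbb E_m[K(g_v(y))y^{\nu'}]$ is
$$
\sum_{|\rho_1|+|\rho_2|\le k}\frac{a^{\rho_1}b^{\rho_2}}{\rho_1!\,\rho_2!}\,\mathbb E_m\big[y^{\nu'+\rho_2}\partial^{\rho_1+\rho_2}K(y)\big].
$$
By (7), a term vanishes unless $\nu'=\alpha+\rho_1$. Since $|\nu'|\le|\alpha|$, this forces $\rho_1=0$ and $\nu'=\alpha$. The sum is therefore the Taylor polynomial of $\mathbf 1\{\nu'=\alpha\}f(b)/(1+b)^\alpha$.

Now $g_v(y)^\nu$ equals $(1+b)^\nu y^\nu$ plus terms of lower degree in $y$. It follows that
$$
\Psi^m(v)=\mathbb E_m[K(g_v(y))g_v(y)^\nu]
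$$
has the same degree-$k$ Taylor polynomial as $f_*=\mathbf 1\{\nu=\alpha\}f$.

Let $\Psi(v)$ be the left side of (11). By Leibniz' rule, its Taylor coefficients up to order $k$ are fixed linear combinations of the integrals $\int y^{\nu'}\partial^\rho K\,dP$ with $|\rho|\le k$ and $|\nu'|\le3k$. Those of $\Psi^m$ are the same combinations with $\mathbb E_m$ in place of $P$. By (13), the coefficients of $\Psi$ and $f_*$ differ by $O_p(r+\|\theta\|)$. Since $\|v\|\le\delta$ and $\|\theta\|\le2\delta$,
$$
\Psi(v)-\Psi(0)\approx f_*(b)-f_*(0),\qquad\theta[\Psi]\approx\theta[f_*].
$$
Finally, pairing (12) for $\psi=y^\nu\Phi$ with $h$ gives
$$
f_*(0)=\Psi^m(0)\approx\Psi(0)+\theta[\Psi].
$$
These three relations imply (11). ∎

**Lemma A.3.** *With probability tending to one, Steps 1–4 of Algorithm 2 are well defined for all $m\in\mathcal M$. Their output satisfies $m'\approx\mu$.*

*Proof.* Put $\tau_\gamma=\theta[f_\gamma]=O(\|\theta\|)$. Every kernel evaluated at $\widehat\eta_t$ vanishes unless $\|\widehat\eta_t\|\le1$, so only the events $\Omega_t$ contribute to the averages. On $\Omega_t$, the vectors $\widehat\zeta_t$, $\zeta_t$, $\sigma_{t+1}$ and $\widehat\sigma_{t+1}$ are bounded by Assumptions 2 and 3. We first prove two averaging rules.

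*Averaging over $\eta_{t+1}$.* Let $Y_t$ be $\mathcal F_t$-measurable, free of $m$, and uniformly bounded on $\Omega_t$. For any kernel $K$ of the algorithm,
$$
\operatorname{av}Y_tK(\widehat\eta_t)V_{t,\gamma}\approx(1-\tau_\gamma)\operatorname{av}Y_tK(\widehat\eta_t)\sigma_{t+1}^{2\gamma}.\tag{14}
$$
To see this, apply (M) in $\ell^2\otimes\ell^2$ to
$$
\mathbf 1_{\Omega_t}Y_t\,\widehat\sigma_{t+1}^{2\gamma}\;\Phi(\widehat\eta_t)\otimes\big(\Phi(\widehat\eta_{t+1})-\mathbb E[\Phi(\widehat\eta_{t+1})\mid\mathcal F_t]\big).
$$
These terms do not involve $m$. Pair their sum with the bounded coefficient vectors of the two kernels. This shows that, at a uniform cost $O_p(T^{-1/2})$, we may replace $K^m_{0,f_\gamma}(\widehat\eta_{t+1})$ by $\int K^m_{0,f_\gamma}(g_{v_{t+1}}(y))\,dP(y)$.

By (11), this integral is $\approx(1+b_{t+1})^{2\gamma}-\tau_\gamma$ on $\Omega_t$. Since $(1+b_{t+1})\widehat\sigma_{t+1}=\sigma_{t+1}$ and $\tau_\gamma\widehat\sigma_{t+1}^{2\gamma}\approx\tau_\gamma\sigma_{t+1}^{2\gamma}$ there, (14) follows.

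*Averaging over $\eta_t$.* Let $Q_t$ be polynomials of degree at most $|\alpha|$. Suppose their coefficients are $\mathcal F_{t-1}$-measurable, free of $m$, and uniformly bounded for $t\in I$. Applying (M) to the conditionally centered vectors $\mathbf 1\{t\in I\}Q_t(\widehat\eta_t)\Phi(\widehat\eta_t)$, and then (11), gives
$$
\operatorname{av}K^m_{\alpha,f}(\widehat\eta_t)Q_t(\widehat\eta_t)\approx\operatorname{av}\big([y^\alpha]Q_t\big)\big(f(b_t)-\theta[f]\big).\tag{15}
$$

*Steps 2 and 3.* Let $1\le|\gamma|=|\nu|\le k$. By (2) and (3), $\widehat\sigma_t^{-2\nu}\sigma_{t+1}^{2\gamma}=Q_t(\widehat\eta_t)$, where
$$
Q_t(y)=\widehat\sigma_t^{-2\nu}\Big(\Lambda\big(\widehat\sigma_t^2(y-a_t)^2\big)+H_t\Big)^\gamma.
$$
This polynomial has degree $2|\nu|$, and $[y^{2\nu}]Q_t=[z^\nu](\Lambda z)^\gamma$. Since $\theta[1]=0$, rules (14) and (15) give
$$
S_{\gamma\nu}\approx(1-\tau_\gamma)\,[z^\nu](\Lambda z)^\gamma.
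$$
In particular, $S_{e_ie_j}\approx(1-\tau_{e_i})\Lambda_{ij}$. As $\Lambda_{ii}=1$, we get $\widehat\Lambda\approx\Lambda$, and hence $\widehat\Lambda^{-1}\approx\Lambda^{-1}$. Nonnegativity of $\Lambda$ gives $[z^\gamma](\Lambda z)^\gamma\ge1$, so
$$
\kappa_\gamma\approx1-\tau_\gamma.
$$
This also holds for $\gamma=0$, and all denominators stay away from zero. Step 3 now yields $m'[f_\gamma]\approx m[f_\gamma]+\tau_\gamma=\mu[f_\gamma]$.

The span of the $f_\gamma$ with $|\gamma|\le k$ contains $((1+b)^2-1)^\beta$ for every $|\beta|\le k$. This polynomial equals $2^{|\beta|}b^\beta$ plus terms of higher degree. The square system in Step 3 is therefore invertible, and $m'_{0\beta}\approx\mu_{0\beta}$.

*Step 4.* By the preceding estimates, we may replace $\widehat\Lambda$ by $\Lambda$ and $\kappa_\gamma$ by $1-\tau_\gamma$ in $W_{t,\alpha}$. Applying (14) to each monomial gives
$$
m'_{\alpha\beta}\approx\operatorname{av}K^m_{\alpha,b^\beta}(\widehat\eta_t)\,(-2\widehat\sigma_t^2)^{-\alpha}\big(\Lambda^{-1}\sigma_{t+1}^2-\widehat\zeta_t^2\big)^\alpha.
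$$
By (9), the factor after the kernel is a polynomial in $\widehat\eta_t$ of degree at most $|\alpha|$. Its coefficients are bounded and $\mathcal F_{t-1}$-measurable, and its $y^\alpha$ coefficient is $a_t^\alpha$. Thus (15) gives
$$
m'_{\alpha\beta}\approx\operatorname{av}a_t^\alpha\big(b_t^\beta-\theta[b^\beta]\big)\approx\mu_{\alpha\beta}.
$$
The last step uses $|a_t^\alpha|\le\delta$, which holds because $\alpha\ne0$. ∎

For $y\in\mathbb R^d$, put $\Psi_y(v)=P(g_v^{-1}(y))$. In the variable $z=(y-a)/(1+b)$, differentiation in $a_i$ acts as $-(1+b_i)^{-1}\partial_{z_i}$, and differentiation in $b_i$ acts as $-(1+b_i)^{-1}z_i\partial_{z_i}$. On $\{\|v\|\le1/2\}$, the derivatives of $\Psi_y$ up to order $k+1$ are therefore bounded combinations of the functions in Assumption 4. In particular, they are bounded uniformly in $y$.

**Lemma A.4.** *Let $\overline P(y)=\operatorname{av}\Psi_y(v_t)$. Then $\|\widehat P-\overline P\|_\infty=O_p(r)$.*

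*Proof.* Consider the grid of $O(T^{2d})$ points with coordinates in $\{j/T:|j|\le T^2\}\cup\{\pm\infty\}$. By Assumption 4 and Markov's inequality, each marginal of $\overline P$ increases by $O(1/T)$ between consecutive grid values. By monotonicity, it suffices to bound $\widehat P-\overline P$ on the grid. Write
$$
n(\widehat P-\overline P)(y)=Z(y)+D(y),\qquad Z(y)=\sum_{t\in I}\big(\mathbf 1\{\eta_t\le y\}-P(y)\big).
$$

Extend the innovation sequence beyond the sample, and retain every $t\ge T$ as well. Since selection is predictable, the successive retained innovations are i.i.d. with law $P$. The supremum norms of their centered empirical sums form a submartingale. Its mean after $T$ terms is at most $C\sqrt T$, by the multivariate Dvoretzky–Kiefer–Wolfowitz inequality [20]. Doob's maximal inequality gives $\|Z\|_\infty=O_p(\sqrt T)$.

The term $D(y)$ is the sum over $t\in I$ of the conditionally centered variables $\mathbf 1\{\widehat\eta_t\le y\}-\mathbf 1\{\eta_t\le y\}$. The bound $|\Psi_y(v_t)-P(y)|\le C\delta$ passes to the marginals by sending the other coordinates to infinity. A union bound over coordinates shows that the two indicators differ with conditional probability at most $C\delta$.

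So $D(y)$ is a martingale with increments bounded by $2$ and predictable variance at most $CT\delta$. Freedman's inequality [21] gives
$$
\Pr(|D(y)|\ge x)\le2\exp\{-x^2/(2CT\delta+4x)\}.
$$
A union bound over the grid yields
$$
\max_y|D(y)|/n=O_p\big(\sqrt{\delta\log T/T}+\log T/T\big).
$$
This is $O_p(T^{-1/2})$ if $\delta\le1/\log T$, and $O_p(\delta^{k+1})$ otherwise. ∎

**Proof of Theorem 4.1.** (i) Fix $j$, let $u=\delta j\in\mathcal J$, and let $\psi$ be bounded and Lipschitz. If $\|v_t\|\le\epsilon\le1$ and $\|\eta_t\|\le B$, then
$$
\|g_u(\widehat\eta_t)-\eta_t\|\le C(\epsilon+\delta)(1+B).
$$
By (M), the averages of $\psi(\eta_t)$ and $\mathbf 1\{\|\eta_t\|>B\}$ converge in probability to their means. Letting $T\to\infty$, then $\epsilon\to0$, then $B\to\infty$ gives $\operatorname{av}\psi(g_u(\widehat\eta_t))\to_p\int\psi\,dP$.

Thus $\widehat P\circ g_u^{-1}$ converges weakly to $P$ in probability. Since $P$ is continuous, Pólya's theorem, applied along almost surely convergent subsequences, makes the convergence uniform. The case $j=0$ is the claim for $\widehat P$. The claim for $\widetilde P$ follows because the weights are bounded and sum to one.

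(ii) Let $E_j=\|m-\mu\|$ after $j$ rounds, so that $E_0\le\delta$. Clipping cannot increase this error, because $\mu\in\mathcal M$. Lemma A.3 gives
$$
E_{j+1}\le\Xi(r+\delta E_j),\qquad\Xi=O_p(1).
$$
Hence $E_k=O_p(r+\delta^{k+1})=O_p(r)$.

We have $\overline P(g_u^{-1}(y))=\operatorname{av}\Psi_y(u*v_t)$. By (8) and Lemmas A.4 and A.1, uniformly in $y$,
$$
\widetilde P(y)=\sum_uw_u\operatorname{av}\Psi_y(u*v_t)+O_p(r)=P(y)+O(E_k)+O_p(r).
$$
This proves (ii). ∎

## Appendix B. Proofs of the remaining results

### B.1 Proof of Proposition 4.2

Suppose $\Gamma(P_0)$ is singular. Then $\sum_{|\rho|\le k}\int Q_\rho\,\partial^\rho\Phi\,dP_0=0$ for polynomials $Q_\rho$ that are not all zero. Let $p_0$ be the density of $P_0$. After integration by parts, the function $\chi\sum_\rho(-\partial)^\rho(Q_\rho p_0)$ is orthogonal to all polynomials on $[-1,1]^d$, so it vanishes.

Thus $p_0$ solves a nontrivial linear differential equation with polynomial coefficients on the open cube. By analyticity it does so on $\mathbb R^d$. An affine change of variables gives
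$$
\sum_\rho R_\rho(y)\prod_{i=1}^d\ell^{(\rho_i)}(y_i)=0,
$$
where $\ell$ is the standard logistic density and the polynomials $R_\rho$ are not all zero.

The meromorphic function $\ell^{(j)}$ has a pole of order $j+2$ at every odd multiple of $\mathrm i\pi$. In a linear relation among $\ell,\ell',\dots$ with polynomial coefficients, the coefficient of the highest derivative must vanish at all these points, so it is zero. These derivatives are therefore linearly independent over the polynomials. Applying this to one variable at a time shows that every $R_\rho$ vanishes, a contradiction.

The map $P\mapsto\Gamma(P)$ is weakly continuous, because its integrands are bounded and continuous. This gives openness. Finally, $\det\Gamma((1-\epsilon)P+\epsilon P_0)$ is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. ∎

### B.2 Proof of Theorem 4.3

**Common setup.** Fix an integer $M\ge\max(2,2/c_0)$. Constants may now depend on $M$. Let $P_0$ be the centered logistic law with $L^M$ norm $1/7$, and let $p_0$ be its density. Put $G_0(x)=\sqrt{1+x^2}$, and start from $x_0=\zeta_0=0$ and $x_{-1}=\zeta_{-1}=1$. The fitted mean is always zero, and
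$$
I=\{T/2<t<T:\ |x_{t-1}|\le1,\ |x_{t-2}|\le1\}.
$$
Each alternative $P_1$ below is symmetric, satisfies Assumption 4 uniformly, and converges weakly to $P_0$. For large $T$ it has $L^M$ norm at most $1/6$, and it satisfies Assumption 5 by Proposition 4.2 and continuity of $\Gamma$.

All processes below satisfy
$$
\sigma_t\le(1+\delta)(1+|\zeta_{t-1}|),\qquad|x_t-\zeta_t|\le\delta(1+|x_{t-1}|).
$$
By induction, $\sigma_t$, $\zeta_t$ and $x_t$ are uniformly bounded in $L^M$. Over $T/2<t<T$, the martingale differences $\sigma_t(|\eta_t|-\mathbb E|\eta_t|)$ average to $o_p(1)$. The two inequalities then bound the averages of $|\zeta_t|$ and $|x_t|$ by $1/5+o_p(1)$. Hence $n\ge(3/5-o_p(1))T/2$, as Assumption 1 requires.

We use the two-point method. Suppose two mixtures of models, with innovation laws $P_0$ and $P_1$, have data laws within total variation distance $1/4$. Then, under some component, any estimator errs by at least half the distance between $P_0$ and $P_1$ with probability at least $3/8$.

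To form mixtures, draw i.i.d. variables $(\xi_j)_{j\in\mathbb Z}$ and let the model at time $t$ use $\xi_{\lfloor Nx_{t-l}\rfloor}$, where $l=1$ or $2$. Compare this with the *fresh process*, which uses a new independent $\xi$ at each time. The two can be coupled to agree until an index is used twice. The fresh processes below take almost surely distinct values. So for $N=N_T$ large enough, the two data laws are at distance $o(1)$, and it suffices to study fresh processes.

**Part (i), the term $T^{-1/2}$.** Fix a nonzero even $\varphi\in C_c^\infty(\mathbb R)$. Take $F=0$, true and fitted volatility $G_0$, and $P_1=P_0+c_1T^{-1/2}\varphi'$. Then $\chi^2(P_1,P_0)=O(c_1^2/T)$. For small $c_1$ the data laws are within distance $1/4$, while $\|P_1-P_0\|_\infty\asymp T^{-1/2}$.

**Part (i), the term $\delta^{k+1}$.** Put $\varepsilon=\delta/2$ and $\omega=M\pi/\varepsilon$. Let $\xi$ be the average of $M$ independent uniform variables on $[-1,1]$. Under both hypotheses, take true and fitted volatility function $G_0$, and $F(x)=\varepsilon G_0(x)\xi_{\lfloor Nx\rfloor}$. Then
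$$
|a_t|\le\varepsilon,\qquad|\widehat\sigma_t-\sigma_t|\le\varepsilon\widehat\sigma_{t-1},\tag{16}
$$
so Assumptions 2 and 3 hold. Define
$$
P_1(y)=P_0(y)+\omega^{-k-1}\varphi(y)\sin(\omega y).
$$
For large $T$ this is a distribution function, and $\|P_1-P_0\|_\infty\asymp\delta^{k+1}$. Its density satisfies
$$
p_1(y)-p_0(y)=\omega^{-k}\operatorname{Re}\big[\varphi_\omega(y)e^{\mathrm i\omega y}\big],\qquad\varphi_\omega=\varphi-\mathrm i\varphi'/\omega.
$$

Let $\mathbb Q_t$ be the data law of the fresh process whose first $t$ innovations follow $P_1$ and whose later innovations follow $P_0$. To compare $\mathbb Q_t$ with $\mathbb Q_{t-1}$, condition on all variables up to time $t-1$. Under both laws, the later data are generated from $(x_t,\zeta_{t+1})$ by the same transition kernel. It therefore suffices to compare the joint densities of $(y,z)=(x_t/\sigma_t,\zeta_{t+1})$.

Put $\varrho=\widehat\sigma_t/\sigma_t$, so that $y=\eta_t+\varepsilon\varrho\xi$. The difference of the two densities is bounded in absolute value by
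$$
\big|\mathbb E_\xi\big[e^{-\mathrm iM\pi\varrho\xi}L(y-\varepsilon\varrho\xi,z)\big]\big|,\qquad
L(y,z)=\frac{\varphi_\omega(y)}{G_0(\sigma_ty)}\,p_0\Big(\frac z{G_0(\sigma_ty)}\Big).\tag{17}
$$
All derivatives of $\log G_0$ of positive order are bounded, $p_0$ is a Schwartz function, and $\sigma_t\ge1$. Hence $\|\partial_y^jL\|_{L^1(\mathbb R^2)}\le C\sigma_t^j$ for $j\le M$.

The characteristic function of $\xi$ is $\{\sin(u/M)/(u/M)\}^M$. It has a zero of order $M$ at $M\pi$, and its $M$th derivative is bounded by one. Therefore
$$
\big|\mathbb E_\xi[\xi^je^{-\mathrm iM\pi\varrho\xi}]\big|\le C|\varrho-1|^{M-j},\qquad 0\le j<M.
$$
Expand $L$ in its first argument to order $M-1$, with integral remainder. The $L^1$ norm of (17) is then at most
$$
C\sum_{j=0}^M(\varepsilon\widehat\sigma_t)^j|\varrho-1|^{M-j}\le C\varepsilon^M(\widehat\sigma_t+\widehat\sigma_{t-1})^M,
$$
where we used (16). Taking expectations and summing over $t$ shows that $\mathbb Q_0$ and $\mathbb Q_T$ are at distance $O(T\delta^M)=o(1)$. Part (i) follows by using, for each $T$, the construction with the larger separation.

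**Part (ii).** Let $\xi$ be a uniform random sign, and let $\eta\sim P_0$ be independent of it.

For the first relaxation, take true and fitted volatility equal to one, $F(x)=\delta\xi_{\lfloor Nx\rfloor}$, and innovations $P_0$. The fresh process is exactly the model with $F=0$ whose innovation law $P_1$ is that of $\eta+\delta\xi$.

For the second relaxation, take $F=0$, fitted volatility $G_0$, innovations $P_0$, and
$$
\sigma_{t+1}=\big(1+\delta\xi_{\lfloor N\zeta_{t-1}\rfloor}\big)G_0(\zeta_t).
$$
The fresh process is exactly the model with volatility $G_0$ whose innovation law $P_1$ is that of $(1+\delta\xi)\eta$. In both cases $\|v_t\|\le\delta$.

Uniformly in $y$, we have $P_1=P_0+\frac12\delta^2D+O(\delta^3)$, where $D=p_0'$ in the first case and $D=(y^2p_0)'$ in the second. Also,
$$
P_0(\lambda y)=P_0(y)+(\lambda-1)yp_0(y)+O((\lambda-1)^2).
$$
For the logistic density, $D$ and $yp_0$ are linearly independent. Thus $\|P_1-P_0(\lambda\,\cdot)\|_\infty\ge c_2(\delta^2+|\lambda-1|)$ for small $\delta$ and for $\lambda$ in a fixed neighborhood of one. Outside that neighborhood, the distance is bounded away from zero. So the separation up to rescaling is at least of order $\delta^2$. Distance up to rescaling satisfies the triangle inequality, and the two-point method applies. ∎

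### B.3 Proof of Corollary 4.4

Put $l=q+s$ and $X_t=(x_{t-1},\dots,x_{t-l})$. Then $x_t=f(X_t)+\varsigma(X_t)\eta_t$, where $f$ and $\varsigma>0$ are locally Hölder with exponent $\mathfrak h^2$.

Partition $\mathbb R^{dl}$ into cubes of volume $T^{-1/5}$. On each cell $A$, let $\widehat f$ be the average of $x_t$ over the training times with $X_t\in A$. Let $\widehat s$ be the coordinatewise average of $|x_t-\widehat f|$ over the same times.

Fix a compact cube $\mathcal K$. It meets $O(T^{1/5})$ cells. For each such cell, consider the following sums over the training period:
$$
\sum_t\big(\mathbf 1\{X_{t+l}\in A\}-\Pr(X_{t+l}\in A\mid\mathcal F_{t-1})\big),
$$
$$
\sum_t\mathbf 1\{X_t\in A\}\zeta_t,\qquad\sum_t\mathbf 1\{X_t\in A\}\sigma_t\big(|\eta_t|-\mathbb E|\eta_t|\big).
$$
Each has second moment $O(T)$. Indeed, the terms of the first are uncorrelated at lags of at least $l$, and the other two are martingales. Their maxima over the cells are therefore $O_p(T^{3/5})$.

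The innovation density is positive and continuous. So when $\|X_t\|\le1$, the conditional density of $X_{t+l}$ is bounded below on a neighborhood of $\mathcal K$. The event $\|X_t\|\le1$ has positive stationary probability. By the ergodic theorem and the bound on the first sum, every cell meeting $\mathcal K$ receives at least a constant multiple of $T^{4/5}$ observations, with probability tending to one. The other two sums and Hölder continuity now give
$$
\sup_{\mathcal K}\|\widehat f-f\|+\sup_{\mathcal K}\big\|\widehat s-\varsigma\,\mathbb E|\eta_t|\big\|=O_p\big(T^{-\mathfrak h^2/(5dl)}\big)=o_p(\delta).
$$

As a function of the $i$th coordinate of the latest observation, $\varsigma_i^2$ is quadratic with leading coefficient one. Hence
$$
\widehat\lambda_i=\tfrac12\big\{\widehat s_i^2(e_i,0,\dots,0)+\widehat s_i^2(-e_i,0,\dots,0)\big\}-\widehat s_i^2(0)=(\mathbb E|\eta_{t,i}|)^2+o_p(\delta).
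$$
Use $\widehat f(X_t)$ as the mean forecast and $\widehat\sigma_t=\widehat s(X_t)/\widehat\lambda^{1/2}$ as the volatility forecast. Where these are undefined, or the latter is not positive, use zero and one. Take $I=\{T/2<t<T:\|X_t\|\le1\}$.

When the fits are accurate on the unit cube, $x_t=\widehat f(X_t)+\widehat\sigma_t\widehat\eta_t$ is bounded by a fixed constant on $\Omega_t$. Choose $\mathcal K$ large enough to contain both $X_t$ and $X_{t+1}$ in that case. Assumptions 2 and 3 then hold on an event that depends only on the training data and has probability tending to one. For the analysis, set $I=\emptyset$ outside this event, which preserves predictability. The ergodic theorem gives $T/n=O_p(1)$. Theorem 4.1(ii) applies, with $r=2T^{-1/2}$. ∎
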